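# Variable Metric Barrier Algorithms For Linear Programming In O(nL) And O(nL/log n) BFGS Iterations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The barrier method is organized as a master algorithm, which increases the penalty parameter in short steps, and an internal algorithm, which is the ordinary BFGS method with any Wolfe line search. The BFGS matrix is passed from each call to the next and is never reset. On the self-dual form of a linear program with $n$ variables and input length $L$, started from the identity matrix, the method needs $O(nL)$ BFGS iterations in total and $O(n^3L)$ exact arithmetic operations. No projection is computed and no linear system is solved before the final rounding. A diagonal proximal term divides both bounds by $\log n$.

The analysis of the plain method extends to all self-concordant barriers. Every bounded open convex set in $R^d$ has a barrier for which $O(d\log(1/\varepsilon))$ gradient evaluations reduce the gap bound by a factor $\varepsilon\ge\exp(-\exp\sqrt d)$, given a centered starting point and its Hessian. For general barriers with the same parameters and polynomially small $\varepsilon$, no deterministic method based on barrier values and gradients can improve on this by more than a factor $O(\log d)$.

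**Keywords:** variable metric methods, BFGS, linear programming, barrier functions, polynomial-time algorithms

## 1. Introduction

Gonzaga [9] separated Karmarkar's method [13] into a master algorithm, which rescales the problem and computes a projection matrix, and an internal non-linear programming algorithm. He named variable metric methods as candidates for the second role, and ended by asking how few projections are really needed. A projection can always be simulated by $n$ conjugate gradient steps, so the question is one of price: how many cheap iterations must be paid for dispensing with the expensive ones?

In this paper we show that there is no price in the order of complexity. The classical barrier method [7] with short steps and BFGS as its internal algorithm solves a linear program in $O(nL)$ iterations of $O(n^2)$ operations each. This is the iteration bound of Karmarkar's method, which uses a new projection every time. The total of $O(n^3L)$ operations is the bound that Gonzaga [10] and Vaidya [22] reached by partial updating of an explicit inverse. With a proximal term, and the same BFGS formula, we reach Anstreicher's refinement $O(n^3L/\log n)$ [1]. Algorithms based on fast matrix multiplication [4] are faster, and we do not compete with them.

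Secant updates were brought into Karmarkar's method by Dennis, Morshedi and Turner [5], in order to save factorizations. Gondzio and Sobral [8] proved polynomial bounds for methods that mix quasi-Newton steps with Newton steps. The global analyses of BFGS in [19], [3], [20], [12] compare its matrix with a fixed one, whereas the Hessians along a central path can differ by factors exponential in $L$.

The closest work is by Vladu [24]. For well-conditioned problems with a strongly self-concordant barrier of parameter $\nu$ in $R^d$, he uses $\sqrt{d\nu}\log(1/\varepsilon)$ gradients, up to logarithmic factors. His method is built for the purpose from Richardson steps, finite-difference Hessian products and rank-one corrections. We obtain this order for the textbook update. The conditioning enters only through an additive term for the initial matrix, and for linear programming the extra logarithmic factors disappear.

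From Vladu we take the idea of charging the drift of the Hessian to a log-determinant potential, of a kind introduced by Dunagan and Harvey [6]. Their updates are designed to reduce that potential, and a BFGS update may increase it. Our main device is a second term, the logarithm of a proximal gap, with which the sum decreases at every BFGS iteration.

Section 2 states the problem and section 3 the algorithm. Section 4 studies the potential function, and section 5 derives the complexity bounds. Section 6 gains the factor $\log n$, and section 7 proves the lower bound.

## 2. The Problem

We consider the problem

$$\textit{minimize } c'x \quad \textit{subject to } x\in \mathrm{cl}\,Q, \tag{P}$$

with optimal value $v$, where $Q\subset R^d$ is open and convex. The set $Q$ is described by a $\nu$-self-concordant barrier $F$ [18]. This is a $C^3$ function with positive definite Hessian that tends to infinity at the boundary and satisfies

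$$|D^3F(x)[h,h,h]|\le 2\|h\|_x^3,\qquad |\nabla F(x)'h|\le\sqrt\nu\,\|h\|_x ,$$

where $\|h\|_x^2=h'\nabla^2F(x)h$. We assume that $f_t(x)=t\,c'x+F(x)$ has a minimizer $x(t)$ for each $t>0$, and define the excess $E_t(x)=f_t(x)-f_t(x(t))$.

Let $\omega(r)=r-\log(1+r)$, and let $\lambda$ be the norm of $\nabla f_t(x)$ dual to $\|\cdot\|_x$. The following facts can be found in [17, chapter 4].

**(F1)** If $r=\|h\|_x<1$, then $x+h\in Q$ and $(1-r)^2\nabla^2F(x)\preceq\nabla^2F(x+h)\preceq(1-r)^{-2}\nabla^2F(x)$.

**(F2)** $E_t(x)\ge\omega(\|x-x(t)\|_{x(t)})$ and $E_t(x)\ge\omega(\lambda)$. If $\lambda<1$, then $E_t(x)\le\omega(-\lambda)$.

**(F3)** $\nu\ge1$, and $\nabla F(x)'(u-x)\le\nu$ for $x,u\in Q$. If $\nabla F(x)'(u-x)\ge0$, then $\|u-x\|_x\le3\nu$.

### The trace constant

A variable metric method must learn the changes of the Hessian in all directions. We therefore measure these changes by the trace norm $\|\cdot\|_{tr}$, the sum of the absolute values of the eigenvalues. A number $\tau\ge1$ is a *trace constant* for $F$ if, for all $x$ and $h$,

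$$\big\|\nabla^2F(x)^{-1/2}\,D^3F(x)[h]\,\nabla^2F(x)^{-1/2}\big\|_{tr}\le2\tau\|h\|_x . \tag{1}$$

Self-concordance bounds each eigenvalue of this matrix by $2\|h\|_x$ in absolute value, so $\tau=d$ is always valid. Strong self-concordance in the sense of [15] gives $\tau=\sqrt d$.

**2.1 Lemma:**
(i) The logarithmic barrier of a polyhedron in $R^d$ with $n$ inequalities and containing no line has $\nu=n$ and $\tau=\sqrt d$.
(ii) The universal barrier of a bounded open convex set in $R^d$ has $\nu=d+1$ and $\tau=O(\sqrt d)$.

*Proof:* (i) The value of $\nu$ is standard. Let $\hat A$ be the constraint matrix with its rows divided by the slacks, and let $U=\hat A(\hat A'\hat A)^{-1/2}$. The matrix in (1) is $-2U'\mathrm{diag}(\hat Ah)U$. Since $U$ has orthonormal columns, its Frobenius norm is at most $2\|\hat Ah\|=2\|h\|_x$. Its trace norm is at most $\sqrt d$ times this.

(ii) Let $C^*$ be the dual of the cone generated by $Q\times\{1\}$. By [11], the universal barrier can be written as

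$$F(x)=\log\int_{C^*}\exp(-(x,1)'\xi)\,d\xi .$$

Logarithmic homogeneity on the cone gives $\nu=d+1$.

Draw $\xi$ with density proportional to the integrand. Its first $d$ coordinates have covariance $\nabla^2F(x)$. Centering and normalizing them gives an isotropic log-concave vector $Z$. The matrix in (1) is then $-\mathbb E[(u'Z)ZZ']$, where $u=\nabla^2F(x)^{1/2}h$. Self-concordance follows from the inequality $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$ for centered log-concave variables [2].

Let $P_+$ and $P_-$ project onto the positive and negative eigenspaces of that matrix. Its trace norm is

$$\sum_\pm\big|\mathbb E[(u'Z)\|P_\pm Z\|^2]\big|\le\|u\|\sum_\pm\big(\mathrm{Var}\,\|P_\pm Z\|^2\big)^{1/2}.$$

The thin-shell theorem of Klartag and Lehec [14] states that $\mathrm{Var}\,\|X\|^2\le Ck$ for every isotropic log-concave vector $X$ in $R^k$, with $C$ absolute. Applying it to $P_\pm Z$ completes the proof. ∎

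Part (ii) adapts an argument of Laddha, Lee and Vempala [15], who bounded the Frobenius norm by means of isoperimetry.

### The self-dual format

Let $S$ be a skew-symmetric matrix of order $n\ge2$, let $e=[1,\ldots,1]'$, and set $q=e-Se$. Consider

$$\textit{minimize } q'x\quad\textit{subject to } x\ge0,\ \ r(x):=Sx+q\ge0 . \tag{SD}$$

We write $\xi(x)=(x,r(x))\in R^{2n}$ and use $F(x)=-\sum_i\log\xi_i(x)$. Here $d=n$, $\nu=2n$ and $\tau=\sqrt n$.

We use the following known reduction ([25], [21, Part I]). A linear program in inequality form, with integer data of length $L$ and a total of $n-2$ variables and constraints, is embedded in a problem (SD) of length $O(L)$. Suppose that a feasible point of (SD) has all products $t\,x_ir_i$ in $[0.9,1.1]$ for some $t\ge2^{CL}$, with $C$ absolute. Then a rounding step of $O(n^3)$ operations finds an exact optimal solution of the original problem, or shows that there is none.

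**2.2 Lemma:** For (SD), the point $x(t)$ exists and satisfies $t\,x_ir_i=1$ for all $i$. In particular $x(1)=e$, and

$$E_t(x)=\sum_{i=1}^n\big(t\,x_ir_i-1-\log(t\,x_ir_i)\big). \tag{2}$$

Furthermore, for $\bar t\ge t$,

$$\sum_{i=1}^{2n}\frac{\xi_i(x(\bar t))}{\xi_i(x(t))}\le2n . \tag{3}$$

*Proof:* Skew-symmetry gives $q'x=x'r$, and $(\bar x-x)'(\bar r-r)=0$ for any two points. Hence $f_t=\sum_i(t\,x_ir_i-\log x_ir_i)$ and $e'x+e'r=n+x'r$. It follows that the level sets of $f_t$ are compact.

Put $u_i=t\,x_ir_i-1$. The gradient vanishes when $u/x+S'(u/r)=0$, with componentwise quotients. Multiplying by $(u/r)'$ gives $u=0$, and (2) follows.

For two central points we have $\bar x'r+x'\bar r=n/t+n/\bar t$. Multiplying by $t$ gives (3). ∎

## 3. The algorithm

Fix $\eta=1/250$ and line search parameters $0<\beta_1<\beta_2<1$. The constants in $O(\cdot)$ depend only on $\beta_1$ and $\beta_2$. Arithmetic is exact, and a logarithm counts as one operation.

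### The master algorithm

**3.1 Algorithm:** Given $\varepsilon\in(0,1/3]$, $t_0>0$, a point $x^0$ with $E_{t_0}(x^0)\le\eta$, and a matrix $B_0$ with $0\prec B_0\preceq\nabla^2F(x^0)$.

- Set $x:=x^0$, $H:=B_0^{-1}$, $\theta:=1/(10\lceil\sqrt\nu\rceil)$, $j:=0$.
- While $t_j<t_0/\varepsilon$ do
  - Set $j:=j+1$ and $t_j:=(1+\theta)t_{j-1}$.
  - Update $x$ and $H$ by the internal algorithm applied to $f_{t_j}$.

Each pass through the loop is a *phase*. The number of phases is $J=O(\sqrt\nu\log(1/\varepsilon))$.

### The internal algorithm

**3.2 Algorithm (BFGS):** Given a function $f$, a point $x$ and a matrix $H$.

- While the stopping test fails do
  - Set $g:=\nabla f(x)$ and $h:=-Hg$.
  - Choose any $\alpha>0$ such that $s:=\alpha h$ satisfies $x+s\in Q$ and the Wolfe conditions
  $$f(x+s)\le f(x)+\beta_1g's,\qquad\nabla f(x+s)'s\ge\beta_2g's .$$
  - Set $y:=\nabla f(x+s)-g$, $x:=x+s$, and
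  $$H:=\Big(I-\frac{sy'}{y's}\Big)H\Big(I-\frac{ys'}{y's}\Big)+\frac{ss'}{y's}.$$

We write $B=H^{-1}$ and $\gamma=g'Hg$, so that $g's=-\alpha\gamma$. The matrix $B$ is used only in the analysis. Its update is

$$B_+=B_-+\frac{yy'}{y's},\qquad B_-=B-\frac{gg'}{\gamma}\succeq0,\qquad B_-s=0 . \tag{4}$$

Either of two stopping tests may be used. Let $i$ be the number of iterations already done in the present call, and $k$ the number done in all calls together.

- *Value test:* $f(x)\le\bar f+\delta/(i+1)$. In algorithm 3.1 we take $\bar f=f_t(x(t))+\eta/2$ and $\delta=\eta/2$.
- *Gradient test:* $\gamma\le1/\big((200\nu)^2(k+1)\big)$.

The value test requires the excess to be computable, as it is in (2). The gradient test is available for every barrier.

We say that a call is *controlled by* $M\succ0$ if $f$ is convex and $C^2$, its level set $\Omega$ through the starting point is compact, and $M/4\preceq\nabla^2f\preceq M$ on $\Omega$. In such a call, $y=\bar Ms$ for an average Hessian $\bar M\preceq M$. The Cauchy-Schwarz inequality then gives

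$$\frac{yy'}{y's}\preceq M . \tag{5}$$

**3.3 Lemma:** Suppose that phase $j$ starts at a point $x$ with $E_{t_{j-1}}(x)\le\eta$. Then:

(i) $E_{t_j}(x)\le0.026$, and every $u$ with $f_{t_j}(u)\le f_{t_j}(x)$ satisfies $\|u-x(t_j)\|_{x(t_j)}\le1/4$.

(ii) The call is controlled by $M_j:=2\nabla^2F(x(t_j))$.

(iii) The points $x(t_{j-1})$ and $x(t_j)$ are joined by a curve of length $\int\|\dot x\|_x\le1$.

*Proof:* Since $\omega(0.1)>\eta$, (F2) gives $\lambda\le0.1$ for $t_{j-1}$. From $\nabla f_{t_j}=(1+\theta)\nabla f_{t_{j-1}}-\theta\nabla F$ we get $\lambda\le0.21$ for $t_j$. Now (i) follows from (F2) and $\omega(-0.21)<0.026<\omega(1/4)$, and (ii) follows from (F1).

For (iii), join each of the two centers to $x$ by a segment. By (F1), each segment has length at most $\log(4/3)$. ∎

**3.4 Lemma:** With either test, a point returned by phase $j$ satisfies $E_{t_j}(x)\le\eta$ and $c'x-v\le2\nu/t_j$.

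*Proof:* The bound on the excess is immediate for the value test. For the gradient test we use induction on $j$, and first show that

$$M_l\preceq36\nu^2M_j\quad\text{for } l\le j .$$

Since $\nabla F(x(t_l))=-t_lc$, (F3) gives $\|u-x(t_l)\|_{x(t_l)}\le3\nu$ for every $u\in Q$ with $c'u\le c'x(t_l)$. Take $h$ with $\|h\|_{x(t_j)}<1$, and choose its sign so that $c'h\le0$. The cost does not increase along the central path, so the bound applies to both $x(t_j)$ and $x(t_j)+h$. Hence $\|h\|_{x(t_l)}\le6\nu$, as required.

Now $B_0\preceq M_1$, together with (4) and (5), gives

$$B\preceq36\nu^2(k+1)M_j\preceq144\nu^2(k+1)\nabla^2F(x).$$

The test therefore implies $\lambda\le0.06$, and $E_{t_j}(x)\le\omega(-0.06)<\eta$.

Finally, $t_j(c'x(t_j)-v)\le\nu$ by (F3), and $t_jc'(x-x(t_j))\le\sqrt\nu/4$ by lemma 3.3. ∎

Any Wolfe step is allowed. In a controlled call this includes the exact line search when $\beta_1\le1/8$. For counting operations we use the following search.

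**3.5 Lemma:** In a controlled call, doubling and bisection from $\alpha=1$ find a Wolfe step $\alpha$ in $O(1+|\log\alpha|)$ trials. Each trial needs only a feasibility check and a directional derivative.

*Proof:* Accept $\alpha$ if $x+\alpha h\in Q$ and $-\beta_2\gamma\le\nabla f(x+\alpha h)'h\le-\beta_1\gamma$. By convexity this implies both Wolfe conditions. The accepted steps form an interval $[\alpha_1,\alpha_2]$, and a rejected trial shows on which side of it the trial lies.

With $\mu=h'Mh$ we have $\alpha_1\le4\gamma/\mu$ and $\alpha_2-\alpha_1\ge(\beta_2-\beta_1)\gamma/\mu$. Thus $\alpha_2/\alpha_1\ge1+(\beta_2-\beta_1)/4$. After $O(1+|\log\alpha|)$ doublings or halvings, either a step is accepted or the interval lies between two consecutive powers of 2. A bounded number of bisections then suffices. ∎

## 4. A potential function for the internal algorithm

Let

$$C_0=3-\log(1-\beta_2)+\tfrac32\log(2/\beta_1).$$

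Choose any $a\ge\exp(4C_0)$ and set $K=65a$. These numbers appear only in the analysis. Define

$$\Psi(B,M)=3K\log\det\big(I+M^{-1}B/K\big)-\log\det(M^{-1}B).$$

For eigenvalues of $M^{-1}B$ well below $K$, this resembles the trace-determinant function of Byrd and Nocedal [3]. For larger eigenvalues it grows only logarithmically, like the potential of [6]. The logarithmic growth is what makes a change of $M$ inexpensive.

**4.1 Lemma:**

(i) $\Psi\ge0$. If $B\preceq M$, then $\Psi(B,M)\le3d+\log\det(B^{-1}M)$.

(ii) If $M$ moves along a curve and $B$ is fixed, then $|\dot\Psi|\le3K\|M^{-1/2}\dot MM^{-1/2}\|_{tr}$.

(iii) If $M\preceq\tilde M$ and $D=\log\det(M^{-1}\tilde M)$, then $-3KD\le\Psi(B,\tilde M)-\Psi(B,M)\le D$.

*Proof:* For (i), apply $\log(1+z)\le K\log(1+z/K)\le z$ to the eigenvalues of $M^{-1}B$.

Differentiation gives $\dot\Psi=\mathrm{tr}(X\,M^{-1/2}\dot MM^{-1/2})$, where

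$$X=3K\big(I+M^{-1/2}BM^{-1/2}/K\big)^{-1}-(3K-1)I .$$

The eigenvalues of $X$ lie in $[-3K,1]$, which proves (ii). Integrating along the segment from $M$ to $\tilde M$ proves (iii). ∎

In the rest of this section we study one call controlled by $M$. The BFGS method is invariant under linear changes of variables, so we assume that $M=I$ and write $\Psi(B)$.

For $x\in\Omega$ and $B\succeq0$, define the *proximal gap*

$$G(x,B)=\max_h\Big\{f(x)-f(x+h)-\frac{h'Bh}{2K}\Big\}.$$

It measures the decrease that is still available in directions where $B$ is not too large. The maximum is attained with $x+h\in\Omega$, and $0\le G(x,B)\le f(x)-\min f$.

**4.2 Lemma:** Let $g=\nabla f(x)\ne0$ and $\Gamma=g'(I+B/K)^{-1}g$. Then $\Gamma/2\le G(x,B)\le2\Gamma$, and the maximizer $h$ satisfies $|g'h|\le8\Gamma$.

*Proof:* Let $A=I+B/K$. Since $\nabla^2f\succeq I/4$ on $\Omega$, the maximizer satisfies

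$$0\le G(x,B)\le-g'h-h'Ah/8\le2\Gamma .$$

In particular $h'Ah\le8|g'h|$. Together with $(g'h)^2\le\Gamma\,h'Ah$, this gives $|g'h|\le8\Gamma$.

For the lower bound take $h=-A^{-1}g$, so that $\|h\|^2\le\Gamma$. As long as $x+zh$ stays in $\Omega$, with $0<z\le1$, we have

$$f(x+zh)\le f(x)-z\Gamma+z^2\|h\|^2/2<f(x).$$

Hence the segment cannot leave $\Omega$, and $z=1$ gives $G(x,B)\ge\Gamma-h'Ah/2=\Gamma/2$. ∎

The next lemma is the central estimate. Its proof shows that $\Psi+a\log G$ decreases at every iteration, however poor the matrix $B$ may be.

**4.3 Lemma:** Consider the first $N\ge1$ iterations of a controlled call, indexed by $k=0,\ldots,N-1$. Let $E=f(x_0)-\min f$ and $\Delta_k=f(x_k)-f(x_{k+1})$, and let $0\le\gamma_*\le\min_k\gamma_k$. Then

$$\frac N4\log a+\frac12\sum_k|\log\alpha_k|\le\Psi(B_0)-\Psi(B_N)+a+a\log\frac{E+\gamma_*}{\Delta_{N-1}+\gamma_*}. \tag{6}$$

If the call continues indefinitely, then $f(x_k)\to\min f$.

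*Proof:* Consider one iteration and drop its index. Let $G,\Gamma$ refer to $(x,B)$, let $G_-,\Gamma_-$ refer to $(x,B_-)$, and let $G_+=G(x+s,B_+)$. A hat on $G$ denotes the addition of $\gamma_*$. Define

$$p=\frac{\Gamma_-}{K\gamma},\qquad\zeta=\frac{\Delta}{\hat G_-}.$$

*(a) The determinants.* Since $B=B_-+gg'/\gamma$, the rank-one formulas give

$$\det(I+B/K)=(1+p)\det(I+B_-/K),\qquad\Gamma_-=(1+p)\Gamma .$$

By (5), $\det(I+B_+/K)\le(1+1/K)\det(I+B_-/K)$. The determinant formula for the BFGS update and the second Wolfe condition give

$$\frac{\det B_+}{\det B}=\frac{y's}{s'Bs}\ge\frac{1-\beta_2}{\alpha}.$$

Consequently

$$\Psi(B_+)-\Psi(B)\le3-\log(1-\beta_2)-3K\log(1+p)+\log\alpha . \tag{7}$$

*(b) The proximal gap.* Use the maximizer for $G_-$ as a trial vector for $G$. By lemma 4.2,

$$G\ge G_--\frac{(8\Gamma_-)^2}{2K\gamma}=G_--32p(1+p)\Gamma\ge G_--64p(1+p)G .$$

Since $1+64p(1+p)\le(1+p)^{65}$, we obtain

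$$a\log(\hat G_-/\hat G)\le K\log(1+p). \tag{8}$$

Because $B_-s=0$, the penalty defined by $B_-$ is the same function whether it is centered at $x$ or at $x+s$. Hence $G(x+s,B_-)=G_--\Delta$. Since $B_+\succeq B_-$, it follows that

$$G_-\ge\Delta,\qquad0<\zeta\le1,\qquad\hat G_+\le(1-\zeta)\hat G_- . \tag{9}$$

*(c) The step length.* The first Wolfe condition gives $\Delta\ge\beta_1\alpha\gamma$. Also $\hat G_-\le2\Gamma_-+\gamma=(2Kp+1)\gamma$. Therefore

$$\alpha\le\frac{\zeta(2Kp+1)}{\beta_1}\le\frac2{\beta_1}\,\zeta\,(1+p)^K .$$

The quantity $\log\alpha+\frac12|\log\alpha|$ equals either $\frac12\log\alpha$ or $\frac32\log\alpha$. Since $\zeta\le1$, in both cases

$$\log\alpha+\tfrac12|\log\alpha|\le\tfrac12\log\zeta+\tfrac32\log(2/\beta_1)+\tfrac32K\log(1+p). \tag{10}$$

*(d) The sum.* Add (7), (8) and (10). The total coefficient of $\log(1+p)$ is negative, so

$$\Psi(B_+)-\Psi(B)+a\log(\hat G_-/\hat G)+\tfrac12|\log\alpha|\le C_0+\tfrac12\log\zeta . \tag{11}$$

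We have $\frac12\log\zeta-a\zeta\le-\frac12\log a$ and $C_0\le\frac14\log a$. Combining (11) with (9) then gives

$$\Psi(B_+)-\Psi(B)+a\log(\hat G_+/\hat G)+\tfrac12|\log\alpha|\le-\tfrac14\log a . \tag{12}$$

Sum (12) over the first $N-1$ iterations, and add (11) for the last one. The first $\hat G$ is at most $E+\gamma_*$, and the last $\hat G_-$ is at least $\Delta_{N-1}+\gamma_*$. Since $C_0+\frac14\log a\le a$, this proves (6).

For an infinite call take $\gamma_*=0$. By (12) and $\Psi\ge0$, the gaps $G(x_k,B_k)$ tend to zero geometrically. By (5) and lemma 4.2,

$$\|g_k\|^2\le2(1+\|B_0\|+k)\,G(x_k,B_k).$$

Hence $g_k\to0$, completing the proof. ∎

**4.4 Lemma:** Consider a controlled call with $E\le1$ that uses the value test with $\bar f>\min f$ and $0<\delta\le1$. It stops after a finite number $N$ of iterations, and

$$\frac N8\log a+\frac12\sum_k|\log\alpha_k|\le\Psi(B_0)-\Psi(B_N)+O\big(a\log(a/\delta)\big).$$

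*Proof:* Finiteness follows from lemma 4.3, and the case $N=0$ is trivial. Otherwise the test fails at $i=N-1$ and holds at $i=N$, so that $\Delta_{N-1}>\delta/(N(N+1))$. Apply (6) with $\gamma_*=0$, and use

$$a\log(N(N+1))\le2a\log(2N)\le N+2a\log(4a),\qquad N\le\tfrac N8\log a .\qquad∎$$

## 5. Convergence of the algorithm

The quality of the initial matrix in algorithm 3.1 is measured by

$$D_0=d+\log\det\big(B_0^{-1}\nabla^2F(x^0)\big).$$

**5.1 Theorem:** Let $F$ be a $\nu$-self-concordant barrier with trace constant $\tau$. Algorithm 3.1 ends after $J=O(\sqrt\nu\log(1/\varepsilon))$ phases at a point with $c'x-v\le2\nu\varepsilon/t_0$. For any choice of Wolfe steps, the total number of BFGS iterations is

$$O(D_0+J\tau)\quad\text{with the value test},$$

$$O\big(D_0+J(\tau+\log(\nu J))\big)\quad\text{with the gradient test}.$$

With the search of lemma 3.5, the same bounds hold for the total number of gradient evaluations.

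*Proof:* Take $a=\exp(4C_0)$, so that $a$ and $K$ are constants. During phase $j$ we follow the quantity $\Psi(B,M_j)$.

Since $\nabla^2F(x^0)\preceq M_1\preceq4\nabla^2F(x^0)$, its initial value is $O(D_0)$ by lemma 4.1(i). It is never negative.

Between two phases $B$ stays fixed and $M_j$ changes to $M_{j+1}$. Move $M=2\nabla^2F$ along the curve of lemma 3.3(iii). By (1) and lemma 4.1(ii), $\Psi$ increases by at most $6K\tau$.

Let $T=\sum(1+|\log\alpha_k|)$, summed over all iterations. For the value test, adding the inequalities of lemma 4.4 gives $T=O(D_0+J\tau)$.

For the gradient test, interrupt the algorithm after any number $N\ge1$ of iterations, and restrict $T$ to these. Each of them had $\gamma>\gamma_*:=1/((200\nu)^2N)$. Adding (6) over the non-empty phases, and using $N\le T$, gives

$$\tfrac12T\le O(D_0+J\tau+J\log\nu)+aJ\log T .$$

Since $aJ\log T\le T/4+aJ\log(4aJ)$, we get $T=O(D_0+J(\tau+\log(\nu J)))$. This bound does not depend on $N$, so the algorithm terminates.

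The remaining assertions follow from lemmas 3.4 and 3.5. ∎

**5.2 Theorem:** Apply algorithm 3.1 to (SD) with $t_0=1$, $x^0=e$, $B_0=I$ and the value test. The total number of BFGS iterations is

$$O\big(n\log(1/\varepsilon)+\log\det(I+S'S)\big).$$

In particular, a linear program of input length $L$ is solved by $O(nL)$ BFGS iterations followed by one rounding step. With the search of lemma 3.5, this takes $O(n^3L)$ operations.

*Proof:* We have $\nabla^2F(e)=I+S'S\succeq I$, $\nu=2n$ and $\tau=\sqrt n$, so theorem 5.1 gives the first bound. Hadamard's inequality gives $\log\det(I+S'S)=O(L)$.

By (2), the inequality $E_t(x)\le\eta$ places all products $t\,x_ir_i$ in $[0.9,1.1]$. The rounding step therefore applies with $\varepsilon=2^{-CL}$. A gradient evaluation and a BFGS update each cost $O(n^2)$ operations. ∎

The next statement follows directly from theorem 5.1 and lemma 2.1.

**5.3 Corollary:** Under the starting conditions of algorithm 3.1, with the gradient test and the search of lemma 3.5, the numbers of iterations and of gradient evaluations are bounded as follows.

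(i) For the logarithmic barrier of a polyhedron of dimension $d$ with $n$ inequalities, by
$$O\Big(D_0+\sqrt n\,\log(1/\varepsilon)\big(\sqrt d+\log n+\log\log(1/\varepsilon)\big)\Big).$$

(ii) For any barrier with $\nu=O(d)$ and $\tau=O(\sqrt d)$, by $O(D_0+d\log(1/\varepsilon))$, provided that $\varepsilon\ge\exp(-\exp\sqrt d)$. This includes the universal barrier of every bounded open convex set.

Part (i) applies to the primal format of [9], with a compact feasible set and a centered starting point. Scale that point to $e$. The inverse Hessian on the feasible affine space is then the projection matrix onto its direction space. With this initial $H$ we have $D_0=d$, and no further projection is needed.

## 6. Gaining a logarithmic factor

Lemma 4.3 credits each iteration with $\frac14\log a$, where $a$ is free. By lemma 4.1(iii), a large $a$ adds to the cost of changing $M$ only when $M$ decreases. For (SD) we now add a proximal term that makes such decreases rare. The use of a tolerance that is a small power of $n$ comes from Anstreicher [1].

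Let $m=\lceil n^{1/20}\rceil$, $\rho=m^4\ge16$, $\delta=\eta^2/\rho^2$ and $\ell=\log(n/\varepsilon)$.

**6.1 Algorithm:** Start as in theorem 5.2, with a vector $w:=\xi(e)$. In each phase, with $t=t_j$, replace the single call by the following loop.

- While $E_t(x)>\eta$ do
  - Set $\bar x:=x$.
  - For each $i$ with $\xi_i(\bar x)<w_i$ or $\xi_i(\bar x)>\rho w_i$, set $w_i:=\xi_i(\bar x)$.
  - Update $x$ and $H$ by algorithm 3.2 applied to
  $$\phi(x)=f_t(x)+\frac12\sum_{i=1}^{2n}\frac{(\xi_i(x)-\xi_i(\bar x))^2}{w_i^2},$$
  using the value test with this $\delta$ and $\bar f=\phi(\bar x)-2\delta$.

As before, $H$ is changed only by the BFGS formula. Let $W$ denote the Hessian of the added term. It is never formed.

**6.2 Lemma:** Each call is controlled by $4W$ and satisfies the hypotheses of lemma 4.4. Each phase makes $O(\rho^2)$ calls.

*Proof:* We have $f_t\le\phi$, with equality at $\bar x$. Hence the level sets of all calls in a phase lie in the set described in lemma 3.3(i), and $E\le0.026$. On that set,

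$$\tfrac34\le\xi_i(x)/\xi_i(x(t))\le\tfrac54 . \tag{13}$$

Thus $\xi_i(x)\ge\frac35\xi_i(\bar x)\ge\frac35w_i$. This gives $\nabla^2F\preceq3W$, and so $W\preceq\nabla^2\phi\preceq4W$.

By (F1), $\|x(t)-\bar x\|_{\bar x}\le1/3$. Using convexity and $w_i\ge\xi_i(\bar x)/\rho$, we get for $z\in[0,1]$

$$\phi\big(\bar x+z(x(t)-\bar x)\big)\le\phi(\bar x)-z\eta+z^2\rho^2/18 .$$

The choice $z=9\eta/\rho^2$ gives $\min\phi\le\phi(\bar x)-4.5\,\delta<\bar f$. Each call therefore stops, and it reduces $f_t$ by at least $\delta$. ∎

An increase of some $w_i$ will be called a *raise*.

**6.3 Lemma:** The total number of raises is $O(n\ell/m)$.

*Proof:* Write $\xi^j=\xi(x(t_j))$. To a raise of $w_i$ in phase $j$ associate the interval $[l,j]$, where $l$ is the phase in which $w_i$ was last set. The initial setting is counted in phase 1. By (13),

$$\xi_i^j/\xi_i^l\ge0.6\rho>9 .$$

The intervals belonging to one coordinate have disjoint interiors.

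Divide $[0,J]$ into $O(m\ell)$ blocks of length $b=\lceil\sqrt n/m\rceil$, the last possibly shorter. For a given block, let $V_i$ be the total variation of the sequence $\log\xi_i^j$ on it. Lemma 3.3(iii) gives $\|\log\xi^j-\log\xi^{j-1}\|\le1$, and so $\sum_iV_i^2\le b^2$ by the triangle inequality. Call the block *fast* for $i$ if $V_i\ge1$. We count three classes of intervals.

*Intervals that meet a block which is fast for their coordinate.* Such a block contains at most $V_i$ intervals of coordinate $i$, and meets at most two others. Since $V_i+2\le3V_i^2$, this class has $O(m\ell b^2)=O(n\ell/m)$ members.

*Intervals longer than $m^2b$.* Each coordinate has at most $J/(m^2b)=O(\ell/m)$ of them.

*The remaining intervals.* Round both endpoints down to multiples of $b$, obtaining $l_0$ and $j_0$. The blocks involved are not fast, so

$$l_0<j_0\le l_0+(m^2+1)b,\qquad\xi_i^{j_0}/\xi_i^{l_0}\ge0.6\exp(-2)\,\rho .$$

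The original interval contains $[j_0-1,j_0]$, so different intervals of one coordinate give different pairs $(l_0,j_0)$. There are $O(m^3\ell)$ possible pairs. By (3), each occurs for $O(n/\rho)$ coordinates. This class also has $O(n\ell/m)$ members. ∎

**6.4 Theorem:** For any choice of Wolfe steps, the total number of BFGS iterations in algorithm 6.1 is

$$O\Big(\frac{n\log(n/\varepsilon)+\log\det(I+S'S)}{\log n}\Big).$$

In particular, a linear program of input length $L$ is solved by $O(nL/\log n)$ BFGS iterations followed by one rounding step. With the search of lemma 3.5, this takes $O(n^3L/\log n)$ operations.

*Proof:* Take $a=\max\{\exp(4C_0),n^{1/40}\}$, and follow the quantity $\Psi(B,4W)$. Initially $W=I+S'S$, so by lemma 4.1(i) it starts at $O(n+\log\det(I+S'S))$.

Consider the changes of $w$ one coordinate at a time. By (13), $\xi_i$ grows by at most a factor $5/3$ during a call, so a raise multiplies $w_i$ by at most $2\rho$. It thus divides one rank-one term of $W$ by at most $4\rho^2$, and reduces $\log\det W$ by at most $2\log(2\rho)$. By lemma 6.3, the reductions add up to

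$$R=O(n\ell\log n/m).$$

Applying (3) with $t=1$ gives $\xi_i^j\le2n$, and then $\xi_i^j\ge1/(2nt_j)$ by lemma 2.2. Together with (13), this shows that the net increase of $\log\det W$ is $O(n\ell)$. Its increases therefore add up to $O(n\ell)+R$. By lemma 4.1(iii), all changes of $W$ together increase $\Psi$ by at most

$$O(n\ell)+(3K+1)R=O(n\ell)+O(n^{39/40}\ell\log n)=O(n\ell).$$

There are $O(J\rho^2)=O(n^{9/10}\ell)$ calls. Their additive terms in lemma 4.4 total $O(n^{37/40}\ell\log n)=O(n\ell)$. Adding the inequalities of that lemma, we obtain for the total number $N$ of iterations

$$N\log a+\sum_k|\log\alpha_k|=O\big(n\ell+\log\det(I+S'S)\big).$$

Since $\log a\ge\frac1{40}\log n$, the iteration bound follows.

Once $Sh$ is known, a line search trial costs $O(n)$ operations, and for $\varepsilon=2^{-CL}$ there are $O(nL)$ trials in all. The rest of an iteration costs $O(n^2)$, and every call contains at least one iteration. The rounding is as in theorem 5.2. ∎

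## 7. A lower bound

We now compare corollary 5.3(ii) with arbitrary deterministic algorithms. A *query* is any point $x$. The answer is $F(x)$ and $\nabla F(x)$ if $x\in Q$, and the word "outside" otherwise. The hard sets are paraboloids whose cross-sections slowly change their shape and center.

In this section $m=d-1$, and points are written $x=(u,z)$ with $z\in R^m$. The cost is $c'x=u$.

**7.1 Lemma:** There are absolute constants $\kappa>0$ and $C_1\ge1$ with the following property. Let $A(\sigma)\succ0$ and $b(\sigma)\in R^m$ be smooth, equal to $I$ and $0$ for $\sigma\le0$, and such that for $k=1,2,3$

$$\|A^{-1/2}A^{(k)}A^{-1/2}\|\le\kappa,\qquad\exp(\sigma/2)\,\|A^{1/2}b^{(k)}\|\le\kappa . \tag{14}$$

For $u>0$ and $\sigma=-\log u$, let

$$P(u,z)=u-(z-b(\sigma))'A(\sigma)(z-b(\sigma)).$$

Then $Q=\{u>0,\ P>0\}$ is convex, has $(1,0)$ as a recession direction, and has $-C_1\log P$ as a $2C_1$-self-concordant barrier.

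*Proof:* Fix a point of $Q$ with first coordinate $u_0$. Substitute $u=u_0\hat u$ and $z=b+\sqrt{u_0}\,A^{-1/2}\hat z$, with $A$ and $b$ evaluated at $\sigma=-\log u_0$. The point becomes $(1,\hat z)$ with $\|\hat z\|<1$. There $\hat P=P/u_0$ lies in $(0,1]$. By (14), its first three derivatives differ by $O(\kappa)$ from those of $\hat u-\|\hat z\|^2$.

Let $P_1,P_2,P_3$ be these derivatives along a direction $h=(h_u,h_z)$. For the function $\hat u-\|\hat z\|^2$ we would have

$$\|h\|^2\le2P_1^2+9\|h_z\|^2\le\tfrac92\big(\tfrac12P_1^2-P_2\big).$$

Hence, for small $\kappa$,

$$\tfrac12P_1^2-P_2\ge\|h\|^2/5,\qquad|P_2|\le3\|h\|^2,\qquad|P_3|\le\|h\|^3 .$$

Since $\hat P\le1$, the second derivative of $-\log\hat P$ satisfies

$$X=\frac{P_1^2}{\hat P^2}-\frac{P_2}{\hat P}\ge\frac{P_1^2}{2\hat P^2}+\frac{\|h\|^2}{5\hat P}.$$

The square of the first derivative is thus at most $2X$. The third derivative is

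$$-\frac{P_3}{\hat P}+\frac{3P_1P_2}{\hat P^2}-\frac{2P_1^3}{\hat P^3}=O(X^{3/2}).$$

Multiplication by a large constant $C_1$ gives both barrier inequalities. Also, $P$ tends to zero at the boundary of $Q$.

For $\delta>0$, the set $\{P\ge\delta\}$ is closed, connected and locally convex. By the Tietze-Nakajima theorem [23] such a set is convex, and so the increasing union $Q$ is convex. Finally, $Q$ contains the ray $\{(u,0):u\ge1\}$. ∎

**7.2 Theorem:** There is an absolute constant $C$ with the following property. Let $d\ge4$ and $\varepsilon\le d^{-C}$. For every deterministic algorithm there is a problem (P) with $\nu\le Cd$, $\tau=\sqrt d$, $v=0$ and a central point $x^0$ of cost 1, on which the algorithm makes at least

$$\frac{d\log(1/\varepsilon)}{C\log d}$$

queries before it queries a point of $Q$ with cost at most $\varepsilon$. This holds even if it is given $c$, $x^0$, $t_0$ and $\nabla^2F(x^0)$.

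*Proof:* We use $F=-dC_1\log P$. Multiplying a barrier by $d$ divides its trace constant by $\sqrt d$, so $\tau=\sqrt d$ and $\nu=2C_1d$. The point $x^0=(1,0)$ is central for $t_0=dC_1$, and its Hessian does not depend on the choice of $A$ and $b$.

*One stage.* Let $T$ be the tridiagonal matrix of order $m$ with 2 on the diagonal and $-1$ beside it, and let $e_1$ be the first unit vector. Fix a smooth non-decreasing function $\chi$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Let $\Lambda_1=C_2\log m$ with $C_2$ large, and let $\kappa_1\le1/2$ be small and positive. Define

$$\mu(\sigma)=(1+m^2)^{\chi(\sigma/\Lambda_1)}-1,\qquad p(\sigma)=\chi(\sigma-\Lambda_1),$$

$$w^*=\kappa_1\exp(-\Lambda_1/2)\,(I+m^2T)^{-1}e_1 .$$

We have $\det T=m+1$ and $\mathrm{tr}\,T^{-1}=m(m+2)/6\le m^2$. The cofactor formula then gives

$$1\ge\big[(I+m^2T)^{-1}\big]_{m1}=\frac1{m^2\det(T+I/m^2)}\ge\frac1{3m^2(m+1)} .$$

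Hence $\Lambda:=-2\log w_m^*$ satisfies $\Lambda\ge\Lambda_1+1$ and $\Lambda=O(\log m)$.

Stage $j=0,1,\ldots$ covers $j\Lambda\le\sigma\le(j+1)\Lambda$. Let $A_j,b_j$ be the values at its beginning. The stage depends on an orthogonal matrix $U$, to be chosen below. In the coordinates

$$w=\exp(j\Lambda/2)\,U'A_j^{1/2}(z-b_j),$$

define $A$ and $b$ by

$$(z-b)'A(z-b)=\exp(-j\Lambda)\,(w-pw^*)'(I+\mu T)(w-pw^*), \tag{15}$$

with $\mu$ and $p$ evaluated at $\sigma-j\Lambda$. After the last stage, $A$ and $b$ remain constant.

The first norm in (14) is at most $4|\mu^{(k)}|/(1+\mu)=O(1/C_2)$. The function $p$ varies only where $\mu=m^2$ and $\sigma-j\Lambda\le\Lambda_1+1$, so the second quantity in (14) is $O(\kappa_1)$. Lemma 7.1 therefore applies for suitable absolute constants $C_2$ and $\kappa_1$.

The stage has two properties.

(a) Whenever $p>0$, the vector $(I+\mu T)w^*$ is a multiple of $e_1$. So if only the first $k<m$ coordinates of $w$ are non-zero, the value and gradient of $P$ within the stage depend only on the first $k+1$ columns of $U$.

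(b) At $u=\exp(-(j+1)\Lambda)$, membership in $Q$ implies $\|w-w^*\|^2<\exp(-\Lambda)=(w^*_m)^2$, and so $w_m\ne0$. Since $(1,0)$ is a recession direction, every point with $w_m=0$ and $u\le\exp(-(j+1)\Lambda)$ is outside $Q$, whatever the later stages are.

*The adversary.* We choose $U$ by the rotation argument of Nemirovski and Yudin [16]. Stage $j$ is used to answer $\lfloor(m-1)/2\rfloor$ consecutive queries. Fix the first column of $U$ arbitrarily. At the $i$-th of these queries $(u,z)$, choose column $2i$ so that $A_j^{1/2}(z-b_j)$ lies in the span of the first $2i$ columns. Then fix column $2i+1$ arbitrarily, keeping the columns orthonormal. Since $2i<m$, the query has $w_m=0$.

If $u\ge\exp(-j\Lambda)$, the answer is determined by the earlier stages. If $u\le\exp(-(j+1)\Lambda)$, the answer is "outside", by (b). Otherwise it is determined by the columns already fixed, by (a). After these queries, complete $U$ and pass to the next stage.

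All answers agree with the final barrier. During $\lfloor\log(1/\varepsilon)/\Lambda\rfloor$ stages, no query is a point of $Q$ with $u\le\varepsilon$. Since $\Lambda=O(\log d)$, the theorem follows. ∎

## 8. Conclusions

The main features of the resulting algorithms are:

(i) The master algorithm needs neither rescaling nor projection. The BFGS update learns the changing metric fast enough to give the $O(n^3L)$ bound, with any Wolfe line search.

(ii) The cost of following the central path is bounded in terms of the variation of the Hessian in the trace norm. A poor initial matrix adds only the logarithm of a determinant.

(iii) When decreases of the metric are made rare, the same update gives $O(nL/\log n)$ iterations for linear programming.

(iv) For barriers with $\nu=O(d)$ and $\tau=O(\sqrt d)$, a centered start with known Hessian, and $\exp(-\exp\sqrt d)\le\varepsilon\le d^{-C}$, the plain method is optimal within a factor $O(\log d)$ among deterministic methods using barrier values and gradients.

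Several questions remain. Our constants are large, and rounding errors have not been studied. The lower bound concerns general barriers and says nothing about explicitly given linear programs. The upper bounds depend on short steps of the penalty parameter: we have not proved an $O(nL)$ bound for long steps, or for a single BFGS run on Karmarkar's potential function.
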